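# Exactly Optimal Threshold Sampling for Continuous-Time Bayesian Quickest Detection with Limited or Slowly Replenished Sampling Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian quickest change detection when each observation uses up a sampling right, and ask when the optimal sampling rule is a threshold rule. In our main model time is continuous, observations are instantaneous, and the change-point is exponential. With a fixed stock of rights, we solve the problem for every pair of distinct, mutually absolutely continuous densities. An observer with $n$ rights should sample as soon as the posterior odds reach a level $a_n$. These levels decrease strictly in $n$ and form the exercise boundary of an explicit Bermudan put. When batches of rights arrive at Poisson times into a finite store, a threshold rule remains optimal for all such densities if the arrival rate does not exceed the rate of the change-point. This bound is sharp: at every higher rate there is a counterexample. We also give two classes of models in which thresholds are optimal at every rate. Finally, we consider the slotted model of Geng, Bayraktar and Lai. With $N$ rights, our rule is optimal there up to the cost of $N+2$ slots of delay. If the log-likelihood ratio has a regular density and the slots are short enough, a threshold rule is exactly optimal. An example shows that this can fail for general slotted models.

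## I. Introduction

In Bayesian quickest detection, the density of the observations changes from $f_0$ to $f_1$ at a random time, and an observer balances detection delay against false alarms. Shiryaev [2] showed that for a memoryless change-point the optimal rule compares the posterior probability with one threshold, whatever the two densities are.

A battery-powered sensor must also decide when to look. Geng, Bayraktar and Lai [1] modeled this with sampling rights, which are either limited in number or replenished at random. They derived the dynamic programming equations and showed that the alarm is governed by thresholds. The optimal *sampling* rule was left as a numerical minimization at each value of the posterior, and they turned to asymptotics. They remarked that one expects the observer to save her rights while the posterior is small, and they asked for a low-complexity algorithm for the limited problem.

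This paper determines the structure of the optimal sampling rule. We work mainly with the continuous-time version of their model, in which an observation takes no time.

For a limited number of rights, we prove an analogue of Shiryaev's theorem (Theorem 1). For all mutually absolutely continuous $f_0\ne f_1$, the observer should sample exactly when the posterior odds reach a threshold that depends on the number of rights left. Each threshold is the unique root of a scalar equation. The same family of rules solves the problem with a prescribed false alarm probability, without randomization.

For replenished rights, let $r$ be the arrival rate of batches divided by the rate of the change-point. Threshold rules are optimal for all densities and all batch laws if and only if $r\le1$ (Theorems 2 and 3). They are optimal for every $r$ under a tail condition, which holds for a Gaussian variance increase by a factor of at least $9/4$. They are also optimal for every $r$ for a Gaussian mean shift, provided each batch fills the store.

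We then return to the slotted model of [1], with at most one arrival per slot. Under a density assumption, and when $r\le1$ or the tail condition holds, threshold sampling is exactly optimal for all sufficiently short slots (Theorem 4). The proofs rest on an identity that compares "wait, then sample" with "sample, then wait", and on a monotonicity property of the *second* derivative of the value function.

The closest work is [1] and that of Bayraktar and Kravitz [3]. The latter treats a Wiener process read at finitely many chosen times, with lump-sum or Poisson rights, and computes optimal strategies by iterating jump operators. Our Lemma 1 is of that type. A costly-observation version is studied in [4], and asymptotics for energy harvesting sensors in [5].

We also mention results in which sampling is priced or constrained on average. Exact solutions for Wiener observations are due to Assaf [6] and to Dalang and Shiryaev [8]. Instantaneous bursts of sampling appear in [6], [7]. For general densities, Banerjee and Veeravalli [9] proved that a two-threshold rule is asymptotically optimal and found numerically that it is not always exactly optimal. Krishnamurthy [10] studies monotone sampling intervals by lattice programming. Exact schedules are known for error-free and for fallible inspections [11], [12], and battery-dependent thresholds are optimal for the age of information [13]. None of these gives the optimal rule for general noisy observations under a hard stock of rights. Two ideas that we borrow are the link between singular control and optimal stopping [14] and variation diminishing [15].

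Section II gives the model. Sections III and IV treat limited and stochastic rights, Section V treats the slotted model, and Section VI concludes. Proofs are in the appendices.

## II. Model

Time is scaled so that the change-point $\Lambda$ satisfies $P(\Lambda>t)=(1-\pi)e^{-t}$ for $t\ge0$, where $\pi\in[0,1)$. An observation taken at time $t$ has density $f_0$ if $t<\Lambda$ and $f_1$ otherwise. Observations are conditionally independent, and several may be taken one after another at the same instant.

Throughout, $f_0\ne f_1$ are mutually absolutely continuous. We write $L=f_1(X)/f_0(X)$, and $P_i,\mathbb E_i$ for probability and expectation when all observations have density $f_i$. Thus $\mathbb E_1\psi(L)=\mathbb E_0[L\psi(L)]$.

The observer starts with $N$ rights and can store $C\ge N$ of them, where $C<\infty$. Each observation costs one right. Batches of rights arrive at the epochs of an independent Poisson process of rate $r\ge0$. Their sizes are i.i.d. with probabilities $p_j$, $j\ge1$. Rights in excess of $C$ must be spent on arrival or are lost.

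At time zero, and after each observation or arrival, a strategy uses the history to choose a waiting time and whether to sample or stop at its end. The choice may be randomized, and it is made afresh if a batch arrives first. For the alarm time $\tau$, let $\mathrm{ADD}=\mathbb E(\tau-\Lambda)^+$ and $\mathrm{PFA}=P(\tau<\Lambda)$. As in [1], there are two problems:

$$\text{(P1)}\ \ \min\mathrm{ADD}\ \text{ subject to }\ \mathrm{PFA}\le\alpha,\qquad\quad \text{(P2)}\ \ J(\pi,N)=\inf\,(\mathrm{PFA}+c\,\mathrm{ADD}),\quad c>0.$$

Let $\xi_t$ be the posterior odds of $\{\Lambda\le t\}$, starting from $x=\pi/(1-\pi)$. An observation multiplies the odds by $L$. Waiting for a time $t$ moves them from $x$ to
$$x_t=(1+x)e^t-1 .$$
For an event $A$ observable at time $t$, we have $P(A,\Lambda>t)=(1-\pi)e^{-t}P_0(A)$. Hence
$$v_n(x)\triangleq\frac{J(\pi,n)}{1-\pi}=\inf\mathbb E_0\Big[e^{-\tau}+c\int_0^\tau e^{-t}\xi_t\,dt\Big].\tag{1}$$
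We allow $n>C$ in (1), for the instant of an arrival. Define
$$\mathcal Pv(x)=\mathbb E_0v(xL),\qquad G_0=1,\qquad G_n=\mathcal Pv_{n-1},\qquad w_n=\sum_jp_jv_{n+j},$$
$$\Psi_n(x,t)=\int_0^te^{-(1+r)s}\big(cx_s+rw_n(x_s)\big)\,ds+e^{-(1+r)t}G_n(x_t).\tag{2}$$

**Lemma 1.** *Each $v_n$ is nondecreasing, concave and $(1+r)$-Lipschitz, with values in $[0,1]$. Moreover,*
$$v_n(x)=\min_{t\ge0}\Psi_n(x,t)\quad(0\le n\le C),\qquad v_n=G_n\quad(n>C).\tag{3}$$
*It is optimal to spend excess rights at once, and otherwise to wait for a minimizing time and then sample (if $n\ge1$) or stop (if $n=0$).*

*Proof.* See Appendix A. ∎

A **threshold rule** with thresholds $a_0,\dots,a_C$ acts as follows.

- It spends excess rights at once.
- With $n\in\{1,\dots,C\}$ rights, it samples as soon as $\xi_t\ge a_n$.
- With no rights, it stops as soon as $\xi_t\ge a_0$.

We call the rule optimal if it solves (P2) for every $\pi$ and every $N\le C$.

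## III. Problems with Limited Sampling Rights

In this section $r=0$.

### A. Optimal Solution

Define a Markov kernel $Q$ on $(0,\infty)$ by
$$Q\big(x,(s,\infty)\big)=\frac{P_1(xL>s)+sP_0(xL>s)}{1+s},\tag{4}$$
and define
$$u_0(x)=\min\{cx,1\},\qquad u_n(x)=\min\{cx,\,Qu_{n-1}(x)\}.\tag{5}$$

**Theorem 1.** *Let $r=0$ and put $a_0=1/c$. For every $n\ge1$, the equation $Qu_{n-1}(a)=ca$ has exactly one positive root $a_n$, and $a_0>a_1>a_2>\cdots$. The threshold rule with these thresholds is optimal, and*
$$J(\pi,N)=\int_\pi^1u_N\Big(\frac z{1-z}\Big)\,dz .$$

*Proof.* See Appendix C. ∎

**Remark 1.** With $n$ rights and odds $x<a_n$, the observer sleeps for exactly $\log\frac{1+a_n}{1+x}$. She then samples until the odds fall below the current threshold or the rights run out. One list $a_0,a_1,\dots$ serves every prior and every budget, and computing it needs no minimization over sampling times.

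**Remark 2.** Let $Y$ be a Markov chain with kernel $Q$ started at $x$. By (5),
$$1-u_n(x)=\max_{\sigma\le n}\mathbb E(1-cY_\sigma)^+$$
over stopping times $\sigma$. So $1+\partial_\pi J$ is the price of a Bermudan put, and $(a_n)$ is its exercise boundary. For error-free observations, (4) formally becomes $1/(1+s)$. This gives $a_n=\log(1+a_{n-1})$, which is the checking recursion of [11] with free inspections.

### B. A Prescribed False Alarm Probability

**Corollary 1.** *Let $r=0$. For every $N$ and every $\alpha\in(0,1-\pi)$, there is a $c$ for which the rule of Theorem 1 has $\mathrm{PFA}=\alpha$. That rule solves (P1).*

*Proof.* See Appendix C. ∎

## IV. Problems with Stochastic Sampling Rights

### A. Optimal Solution

Let
$$\kappa(t)=P_1(L>t)-P_0(L>t)=\mathbb E_0[L-1;\,L>t].\tag{6}$$
Then $0\le\kappa\le1$, and $\kappa>0$ on a neighborhood of $1$.

**Theorem 2.** *A threshold rule is optimal in each of the following cases.*

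*(i) $r\le1$, with arbitrary densities, batch law and capacity.*

*(ii) $t\kappa(t)$ is nondecreasing, with arbitrary rate, batch law and capacity.*

*(iii) $f_0$ and $f_1$ are Gaussian with equal variances, every batch contains at least $C$ rights, and the rate is arbitrary.*

*In cases (i) and (ii), the thresholds lie in $(0,\infty)$ and the minimizer in (3) is unique.*

*Proof.* See Appendices B and D. ∎

**Remark 3.** Condition (ii) holds for centered Gaussian observations whose variance grows by a factor of at least $9/4$. This includes the 5 dB densities in the replenishment simulation of [1]. It also holds for exponential observations whose mean at least doubles. Both facts are checked in Appendix D. Case (iii) covers every batch law when $C=1$.

### B. Sharpness of the Rate Condition

**Theorem 3.** *For every $r>1$, there are a cost $c$, a pair of laws on four points and a fixed batch size such that, with $C=1$, no threshold rule is optimal.*

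*Proof.* See Appendix E. ∎

In this example, an observer who holds one right should wait at certain high odds. Yet from lower odds she should not wait for those odds to be reached.

## V. The Slotted Model

In [1], at most one observation is taken per slot and the change-point is geometric with parameter $\rho$. Write $\rho=1-e^{-h}$, so that $h$ is the slot length in our units, and let each slot of delay cost $ch$. We suppose that one right arrives in each slot with probability $p=1-e^{-rh}$, and that none arrives otherwise. The limited problem is the case $r=0$.

After the normalization (1), the dynamic programming equations of [1, Sec. IV-A] read
$$\begin{aligned}V_n&=\min\{1,S_n\},\qquad S_n(x)=chx+e^{-h}\big[(1-p)F_n(x_h)+pF_{n+1}(x_h)\big]&&(0\le n\le C),\\ F_0&=V_0,\qquad F_{C+1}=\mathcal PV_C,\qquad F_n=\min\{V_n,\mathcal PV_{n-1}\}&&(1\le n\le C).\end{aligned}\tag{7}$$
Here $V_n$ is the value at the end of a slot. The function $F_n$ is the value just before the sampling decision, with $n$ rights available. Its argument is the *predicted odds*, and sampling is optimal where $F_n=\mathcal PV_{n-1}$.

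Our first result needs no further assumption on the densities or on $\rho$.

**Proposition 1.** *Let $r=0$. Consider the slotted rule that samples when $n\ge1$ rights remain and the predicted odds are at least $a_n$, and stops when none remain and the odds are at least $a_0$. Its risk exceeds the slotted optimum by at most $(N+2)ch$.*

*Proof.* See Appendix F. ∎

**Theorem 4.** *Fix $c$, $C$, $r$, $f_0$ and $f_1$, and assume (i) or (ii) of Theorem 2. Suppose that under $P_1$ the variable $\log L$ has a bounded, almost everywhere continuous density. If $r=0$, the density need only be bounded on $[0,\infty)$.*

*Then for all sufficiently small $h$ there are numbers $a_1^h,\dots,a_C^h$ with the following property. With $n$ rights available, sampling is optimal in (7) if and only if the predicted odds are at least $a_n^h$. As $h\to0$, $a_n^h$ converges to the threshold $a_n$ of Theorem 2 for batches of size one.*

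*Proof.* See Appendix G. ∎

Since $V_n$ is nondecreasing, the alarm is also given by a threshold. For limited rights, Theorem 4 covers every Gaussian mean shift and every Gaussian variance increase. The conclusion does not extend to all slotted models.

**Proposition 2.** *Let $N=1$ and $r=0$, and let each slot of delay cost $1/4$. Let $L$ take the values $\frac34,\frac76,\frac{35}2$ with $P_1$-probabilities $\frac9{16},\frac9{32},\frac5{32}$. For all small $\rho$, sampling is strictly optimal at some predicted odds, and skipping is strictly optimal at some larger predicted odds.*

*Proof.* See Appendix F. ∎

## VI. Conclusion

In continuous time, the limited sampling right problem is solved by one decreasing list of thresholds, for any mutually absolutely continuous densities. Threshold rules remain optimal under replenishment for all densities and batch laws exactly when $r\le1$.

Three questions remain open. We have not settled the Gaussian mean shift when $r>1$ and batches may be smaller than $C$. We have not shown that the thresholds decrease in $n$ when $r>0$. Theorem 4 gives no explicit bound on how small $h$ must be.

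## Appendix A: Proof of Lemma 1

Let $v_n^k$ be the infimum in (1) when the observer is forced to stop at the $k$th arrival epoch $T_k$, with $v_n^0=1$. Truncating a strategy at $T_k$ adds at most $\mathbb Ee^{-T_k}=(r/(1+r))^k$ to its cost. Hence $v_n^k\to v_n$ uniformly.

Condition on the first observation, alarm or arrival, and use induction on $k$ and then on $n$. This shows that $v^k$ satisfies (3), with $w_n$ formed from $v^{k-1}$. Three facts are used along the way.

- The map $x\mapsto x_t$ is increasing and affine. So $\mathcal P$ and the infimum of (2) preserve monotonicity, concavity and the range $[0,1]$.
- Jensen's inequality gives $\mathcal Pv_{n-1}^k\le v_{n-1}^k\le1$. So spending a right is at least as good as discarding it or stopping with it in hand.
- With
$$H_n(x)=cx+rw_n(x)+(1+x)G_n'(x)-(1+r)G_n(x),$$
we have
$$\Psi_n(x,t)=G_n(x)+\int_0^te^{-(1+r)s}H_n(x_s)\,ds.\tag{8}$$
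Since $H_n(x)\ge cx-1-r$, the minimum is attained at a time with $x_t\le\max\{x,(1+r)/c\}$.

By concavity, the Lipschitz bound need only be checked at $0$. If $v_n^k(0)=G_n(0)$, then $v_n^k\le G_n$ bounds the slope at $0$ by $G_n'(0+)$, which is at most $1+r$ by induction on $n$. Otherwise the minimizing time from $0$ is positive. Then $v_n^k(0)\ge e^{-(1+r)s}v_n^k(e^s-1)$ for small $s$, which gives the same bound.

All these properties pass to the uniform limit. Finally, iterating (3) along the stated strategy shows that the cost it incurs before $T_k$ is at most $v_n(x)$. Letting $k\to\infty$ proves optimality. ∎

## Appendix B: Proof of Theorem 2, Cases (i) and (ii)

Put $\theta=(r-1)^+$. In both cases,
$$\bar\kappa(z)=z^{-\theta}\int_0^zt^\theta\kappa(t)\,dt\quad\text{is nondecreasing in }z>0.\tag{9}$$
This is clear when $\theta=0$. When $\theta>0$, it follows from (ii) and the formula $\bar\kappa(z)=\int_0^1s^{\theta-1}(zs)\kappa(zs)\,ds$.

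Let $\hat v$ be one of the families $v^k$, or the family $v$. For the moment, let $v_n$ denote the functions produced by (3) with $w_n=\sum_jp_j\hat v_{n+j}$. Set
$$\hat D_n=\mathcal P\hat v_{n-1}-\hat v_n\ge0,\qquad D_n=G_n-v_n,\qquad g_n=cx+rw_n+(1+x)v_n'-(1+r)v_n .$$

Suppose that $v_{n-1}$ is continuously differentiable. Then so is $G_n$, with $G_n'(x)=\mathbb E_0[Lv_{n-1}'(xL)]$. Subtracting $\mathcal Pg_{n-1}$ from $H_n$ gives the basic identity
$$H_n(x)=\mathcal Pg_{n-1}(x)+\mathbb E_0\big[(L-1)v_{n-1}'(xL)\big]-r\sum_jp_j\hat D_{n+j}(x).\tag{10}$$

Call a function *rising* on an interval if, on each compact subinterval, its difference quotients have a positive lower bound.

**Lemma 2.** *Assume (9), and assume that $\hat D_n(x)/x$ is nonincreasing for every $n\ge1$. Then the following hold for $0\le n\le C$.*

*(a) $H_n(x)/x$ is continuous and nondecreasing, and it tends to $c$ at infinity. It has a unique zero $a_n\in(0,\infty)$, and it is rising on an open half-line containing $a_n$.*

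*(b) $v_n$ is continuously differentiable on $(0,\infty)$, with $g_n=H_n^+$. Moreover $v_n'(x)=\int_x^\infty m_n$, where $x^{-\theta}m_n(x)$ is nonincreasing and $m_n>0$ on $(0,a_n)$.*

*(c) $D_n(x)/x$ is nonincreasing.*

*Proof.* We use induction on $n$.

*Part (a).* For $n=0$, the claim follows from
$$H_0(x)/x=c-\big[1+r(1-w_0(x))\big]/x .$$

Let $n\ge1$. Put $m=m_{n-1}$ and $\gamma(x)=g_{n-1}(x)/x\in[0,c]$. Since $\int m\le1+r$, Fubini's theorem gives
$$\mathbb E_0\big[(L-1)v_{n-1}'(xL)\big]=-\int_0^\infty m(s)\kappa(s/x)\,ds=-xK(x),\qquad K(x)\triangleq\int_0^\infty m(xt)\kappa(t)\,dt .$$
So (10) becomes
$$\frac{H_n(x)}x=\mathbb E_1\gamma(xL)-K(x)-r\sum_jp_j\frac{\hat D_{n+j}(x)}x.\tag{11}$$

The function $s^{-\theta}m(s)$ is nonincreasing, and it tends to zero because $m$ is integrable. Hence $m(s)=s^\theta\omega((s,\infty))$ almost everywhere, for some measure $\omega$. This gives
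$$K(x)=\int y^\theta\,\bar\kappa(y/x)\,\omega(dy),$$
which is nonincreasing by (9). Each of the three terms of (11), taken with its sign, is therefore nondecreasing.

As $x\to\infty$, (11) tends to $c$, because $xK(x)\le1+r$ and $\hat D_{n+j}\le1$. For $x\le a_{n-1}$ we have $K(x)>0$, because $m>0$ on $(0,a_{n-1})$ and $\kappa>0$ near $1$. As $x\to0$, the first term of (11) tends to zero. So $H_n$ is negative near $0$, and it has a zero.

Let $I=\{x:P_1(xL>a_{n-1})>0\}$, an open half-line containing $a_{n-1}$. Outside $I$, the first term of (11) vanishes and $K>0$, so $H_n<0$. On $I$ the first term is rising, because $\gamma$ is nondecreasing and is rising on $[a_{n-1},\infty)$. This proves (a).

*Part (c).* By (8) and (a), the unique minimizer in (3) is the first $t$ with $x_t\ge a_n$. Consequently
$$\frac{D_n(x)}x=\int_0^\infty e^{-(1+r)s}\,\frac{H_n^-(x_s)}{x_s}\cdot\frac{x_s}x\,ds .$$
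Both fractions in the integrand are nonnegative and nonincreasing in $x$. This proves (c).

*Part (b).* Write $a=a_n$. On $[a,\infty)$ we have $v_n=G_n$, so $g_n=H_n$ there. On $(0,a)$,
$$v_n(x)=(1+x)^{1+r}\Big[\int_x^a\frac{cy+rw_n(y)}{(1+y)^{2+r}}\,dy+\frac{G_n(a)}{(1+a)^{1+r}}\Big],$$
so $g_n=0$ there. The two derivatives match at $a$ because $H_n(a)=0$.

By Tonelli's theorem, $G_n'(x)=\int_x^\infty\tilde m$, where $\tilde m(x)=\mathbb E_0[L^2m_{n-1}(xL)]$. For $n=0$ we put $\tilde m=0$. The function $x^{-\theta}\tilde m(x)$ is nonincreasing, and we take $m_n=\tilde m$ on $[a,\infty)$.

On $(0,a)$, differentiate $g_n=0$, using the right derivative of $w_n$. This gives
$$(1+x)m_n(x)=M(x)\triangleq c+rw_n'(x)-rv_n'(x).$$
Since $w_n$ is concave, $dM\le rm_n\,dx=rM\,dx/(1+x)$ as measures. Therefore
$$(1+x)^{-r}M(x)=(1+x)^{1-r}m_n(x)\quad\text{is nonincreasing on }(0,a).\tag{12}$$

It remains to compare the two sides of $a$. Almost everywhere,
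$$H_n'=c+rw_n'-rG_n'-(1+x)\tilde m .$$
The left limit of this expression at $a$ is positive by (a). Since $\tilde m(a-)\ge\tilde m(a)$, we obtain
$$c+rw_n'(a-)-rG_n'(a)>(1+a)\tilde m(a).\tag{13}$$
The left side equals $(1+a)m_n(a-)$. So $m_n$ jumps down at $a$, and by (12) it is positive on $(0,a)$.

Finally, multiply (12) by the nonincreasing function $(1+x)^{r-1}$ if $r\le1$, or by $(1+1/x)^{r-1}$ if $r>1$. This shows that $x^{-\theta}m_n$ is nonincreasing on $(0,a)$, and hence on $(0,\infty)$. ∎

The hypothesis of Lemma 2 holds for $v^0=1$. By (c), and because $D_n=0$ for $n>C$, it passes from $v^{k-1}$ to $v^k$. It therefore holds for the limit $v$.

Now apply Lemma 2 with $\hat v=v$. By (3), the functions produced are the value functions themselves. The unique minimizer in (3) is the time at which the odds reach $[a_n,\infty)$, and Lemma 1 completes the proof. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

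The right side of (4) is a weighted average of two tails. As $s$ increases, the weight moves from the larger tail to the smaller. So (4) is a survival function in $s$, and it is strictly decreasing near $s=x$, where $\kappa(s/x)>0$. In particular, $Q(x,\cdot)$ charges every interval $(x-\varepsilon,x)$ and $(x,x+\varepsilon)$.

Apply Lemma 2 with $r=0$; the capacity plays no role. Put
$$\tilde u_n=v_n-(1+x)v_n'=-\partial_\pi J(\pi,n).$$
Then $\tilde u_n=cx-g_n=cx-H_n^+$, so $\tilde u_0=u_0$. Also $\tilde u_n(0+)=0$ and $\tilde u_n'(s)=(1+s)m_n(s)$. The right side of (4) equals $P_0(xL>s)+\kappa(s/x)/(1+s)$. Integrating $\tilde u_n'$ against it gives
$$Q\tilde u_n(x)=\mathbb E_0\tilde u_n(xL)+\mathbb E_0\big[(1-L)v_n'(xL)\big]=G_{n+1}(x)-(1+x)G_{n+1}'(x).$$
Thus $H_{n+1}=cx-Q\tilde u_n$, and by induction $\tilde u_n=u_n$. Lemma 2 now gives the unique roots and the optimality of the rule. The formula for $J$ follows because $J(\pi,N)\to0$ as $\pi\to1$.

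We have $u_1\le u_0$, and hence $u_n\le u_{n-1}$ for all $n$. Since $u_0<1$ below $a_0$, we get $Qu_0(a_0)<1=ca_0$, so $a_1<a_0$. Suppose that $a_n<a_{n-1}$. Then $u_n<cx=u_{n-1}$ on $(a_n,a_{n-1})$, so
$$Qu_n(a_n)<Qu_{n-1}(a_n)=ca_n .$$
Hence $a_{n+1}<a_n$. This proves Theorem 1.

For the corollary, (5) shows that $H_n(x)$ is continuous in $c$. Since $H_n$ changes sign strictly at $a_n$, each $a_n$ is continuous in $c$. Given the successive likelihood ratios, $\tau$ is a continuous function of the thresholds. So $\mathrm{PFA}=(1-\pi)\mathbb E_0e^{-\tau}$ is continuous in $c$.

The alarm is raised at odds of at least $1/c$, so $\mathrm{PFA}\le c/(1+c)$, which tends to $0$ as $c\to0$. Also $\tau\le(N+1)\log(1+1/c)$, so $\mathrm{PFA}\to1-\pi$ as $c\to\infty$. Choose $c$ with $\mathrm{PFA}=\alpha$. Every strategy that is feasible for (P1) has $c\,\mathrm{ADD}\ge J(\pi,N)-\alpha$, and our rule attains equality. ∎

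## Appendix D: Proof of Theorem 2(iii) and Remark 3

Take $\hat v=v$. If $n\ge1$ and $j\ge C$, then $n+j>C$, so the last sum in (10) vanishes. Let $\sigma^2$ be the variance of $\log L$ and put $\ell=e^{\sigma^2}$. Then $\mathbb E_0[L\psi(L)]=\mathbb E_0\psi(\ell L)$. For $k\ge1$ define
$$\chi_n^k(x)=g_n(x)-v_n'(x)+v_n'(\ell^kx).$$
Identity (10) reads $H_n=\mathcal P\chi_{n-1}^1$.

Say that $\psi$ *crosses once* if, for some $y\in[0,\infty]$, it is nonpositive below $y$ and nonnegative above $y$. The operator $\mathcal P$ preserves this property [15]. Indeed, for $0<y<\infty$, let $q_x$ be the lognormal density of $xL$. The ratio $q_x(s)/q_x(y)$ increases in $x$ for $s>y$ and decreases for $s<y$. So $\mathcal P\psi(x)/q_x(y)$ is nondecreasing.

We show by induction that $H_n$ and all the $\chi_n^k$ cross once. The function $H_0(x)/x$ is increasing, and for $n\ge1$ we have $H_n=\mathcal P\chi_{n-1}^1$. So $H_n$ crosses once, at a point $a_n$ that is finite because $H_n\ge cx-1-r$.

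As in Appendix B, the threshold $a_n$ gives a minimizer in (3), $v_n$ is continuously differentiable, and $g_n=H_n^+$. Below $a_n$, concavity gives $\chi_n^k\le0$. On $[a_n,\infty)$ we have $\chi_0^k=g_0\ge0$ if $n=0$. If $n\ge1$, then on $[a_n,\infty)$
$$\chi_n^k(x)=\mathcal P(g_{n-1}-v_{n-1}')(x)+\mathbb E_0v_{n-1}'(\ell^{k+1}xL)=\mathcal P\chi_{n-1}^{k+1}(x).$$
So $\chi_n^k$ crosses once, which completes the induction and proves (iii).

For Remark 3, let $f_0=\varphi$ be standard normal and let $f_1$ have variance $s^{-2}$, with $s\le2/3$. Then $\kappa=0$ on $(0,s]$. At $t=se^{(1-s^2)y^2/2}$ with $y>0$, we have $\kappa(t)=2\int_{sy}^y\varphi$. So $t\kappa(t)$ is nondecreasing provided that
$$s\varphi(sy)-\varphi(y)\le(1-s^2)\,y\int_{sy}^y\varphi .$$
The left side is at most $s\int_{sy}^yz\varphi(z)\,dz$. Since $\varphi$ is decreasing, this is at most $\frac12s(1+s)y\int_{sy}^y\varphi$. The inequality follows from $s/2\le1-s$.

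For exponential laws with rates $1$ and $s\le1/2$, take $t=se^{(1-s)y}$. Then $t\kappa(t)=s(e^{(1-2s)y}-e^{-sy})$, which is increasing in $y$. ∎

## Appendix E: Proof of Theorem 3

Fix $r>1$, take $c$ small, and put $\varepsilon=c^{(1+r)/2}$. Let all batches have size $j$. Each observation comes from one of two binary experiments, and the observer sees which one.

- With probability $1-\varepsilon$, $L$ equals $1/2$ or $3/2$, each with $P_0$-probability $1/2$.
- With probability $\varepsilon$, $L$ equals $1/j$ or $j$, with $P_0$-probabilities $j/(1+j)$ and $1/(1+j)$.

*The limit $j\to\infty$.* We have $w_n=\mathcal P^{j-1+n}v_1$ for $n=0,1$. Lemma 1 and the bound $\min\{1,z\}\le\sqrt z$ give
$$0\le w_n(x)-v_1(0)\le\sqrt{(1+r)x}\,\big(\mathbb E_0\sqrt L\big)^{j-1}.$$
Here $\mathbb E_0\sqrt L$ is bounded away from $1$, uniformly in $j$. So along a subsequence, $w_0$ and $w_1$ converge locally uniformly to the same constant $w\in[0,1]$.

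Then $v_0$ converges locally uniformly to the function $v$ given by (3) with $n=0$ and $w_0=w$. Its threshold is $b=(1+r(1-w))/c$, which lies in $[1/c,(1+r)/c]$. The formulas of Appendix B give
$$v'(x)=\frac cr\Big(1-\Big(\frac{1+x}{1+b}\Big)^r\Big)^+,\qquad g(x)=c(x-b)^+,\qquad v'(0)=(1+r)v(0)-rw .$$
Also, $G_1$ converges locally uniformly to
$$G(x)=\varepsilon v(0)+\tfrac{1-\varepsilon}2\big[v(x/2)+v(3x/2)\big].$$
So $\Psi_1$ converges locally uniformly to a function $\Psi$ of the form (8), with
$$H(x)=\varepsilon\big(cx-v'(0)\big)+(1-\varepsilon)\Big[\frac{g(x/2)+g(3x/2)}2-\frac{v'(x/2)-v'(3x/2)}4\Big].$$

*Waiting is better at $y=2b/3$.* For $b\ge3$ we have $v'(b/3)-v'(b)\ge c/(2r)$. Hence
$$\frac{H(y)}c\le\frac{\varepsilon(1+r)}c-\frac{1-\varepsilon}{8r}.$$
This is negative for small $c$, because $\varepsilon/c\to0$. So $\min_t\Psi(y,t)<G(y)$.

*From odds $1$, waiting until $y$ or later is worse than sampling.* We have $v'(0)\le c$, and
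$$v'(x/2)-v'(3x/2)\le c/r-v'(3x/2)\le c\,(2c)^r(1+x)^r .$$
So $H(x)/c\ge\varepsilon(x-1)-(2c)^r(1+x)^r$. If waiting for time $t$ takes the odds from $1$ to $z\ge y\ge2$, then
$$\frac{\Psi(1,t)-G(1)}{2^{1+r}c}=\int_1^z\frac{H(x)/c}{(1+x)^{2+r}}\,dx\ \ge\ \varepsilon\int_1^2\frac{x-1}{(1+x)^{2+r}}\,dx-\frac{(2c)^r}2 .$$
This is positive for small $c$, because $c^r/\varepsilon\to0$.

The choice of $c$ does not depend on $w$. Both inequalities are strict, and by Appendix A only a fixed compact set of waiting times matters. So both hold for some finite $j$. For that $j$, a rule with $a_1\le y$ is suboptimal from odds $y$, and a rule with $a_1>y$ is suboptimal from odds $1$. ∎

## Appendix F: Proofs of Propositions 1 and 2

*Proposition 1.* A slotted strategy is a continuous-time strategy that acts only at multiples of $h$, and the slotted change-point is $\lceil\Lambda/h\rceil$. Its PFA is the same in both models. Its continuous-time delay exceeds its slotted delay by an amount in $[0,h]$. So the slotted optimum is at least $J(\pi,N)-ch$.

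The stated rule samples only where $v_n=\mathcal Pv_{n-1}$, and it stops only where $v_0=1$. While it waits,
$$\frac d{dt}\big[e^{-t}v_n(\xi_t)\big]+ce^{-t}\xi_t=e^{-t}g_n(\xi_t).$$
Let $n_t$ be the stock at time $t$. The cost of the rule in (1) is therefore
$$v_N(x)+\mathbb E_0\int_0^\tau e^{-t}g_{n_t}(\xi_t)\,dt .$$
By Lemma 2, $g_n(x)\le cx\mathbf 1\{x>a_n\}$. So the excess risk over $J$ is at most $c$ times the expected post-change time spent with $\xi_t>a_{n_t}$. A slot that contains such a time ends with an observation or with the alarm, so there are at most $N+1$ of them. The slotted risk is thus at most $J+(N+1)ch$. ∎

*Proposition 2.* Here
$$V_0(x)=1-\sum_{i\ge0}(1-\rho)^i\big(\rho-x_{ih}/4\big)^+ .$$
Put $G=\mathcal PV_0$ and $\Delta(x)=x/4+(1-\rho)G(x_h)-G(x)$. Unrolling (7) gives
$$F_1(x)=G(x)+\min_{i\ge0}\sum_{l<i}(1-\rho)^l\Delta(x_{lh}).$$
Let $\eta(s)=\#\{k\in\{1,2,3,4\}:k>s\}$. As $\rho\to0$, locally uniformly in $y$,
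$$\frac4\rho\Delta(\rho y)\to\bar\Delta(y)=y-4+\mathbb E_0\int_{yL}^{(y+1)L}\eta(s)\,ds .$$

The $P_0$-probabilities of the three values of $L$ are $\frac34,\frac{27}{112},\frac1{112}$. At $y=5/2$, the three integrals are $\frac{13}8,\frac76,0$, and the three intervals contain $1,2,0$ jumps of $\eta$. Therefore
$$\bar\Delta(5/2)=0,\qquad\bar\Delta'(5/2)=1-\tfrac9{16}-2\cdot\tfrac9{32}=-\tfrac18 .$$
Similarly, $\bar\Delta(7/2)=\frac{11}{32}$. Also $\Delta(x)\ge x/4-\rho>0$ for $x>4\rho$.

Fix $y$ slightly below $5/2$. For small $\rho$, $\Delta$ is positive along the whole waiting trajectory from $\rho y$, and $G(\rho y)<1$. So sampling is strictly optimal at $\rho y$. For $y$ slightly above $5/2$ we have $\Delta(\rho y)<0$, so skipping is strictly optimal. ∎

## Appendix G: Proof of Theorem 4

As in Appendix A, $V_n$ and $F_n$ are nondecreasing and concave, with values in $[0,1]$. Primes denote right derivatives. Put $\beta=e^{-(1+r)h}$, $G_0^h=1$, $G_n^h=\mathcal PV_{n-1}$, and
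$$hH_n^h(x)=chx+\beta G_n^h(x_h)+e^{-h}pF_{n+1}(x_h)-G_n^h(x).$$
Since $F_n=\min\{G_n^h,S_n\}$ for $0\le n\le C$, unrolling gives
$$F_n(x)=G_n^h(x)+\min_{i\ge0}\sum_{l<i}\beta^l\,hH_n^h(x_{lh}),\qquad H_n^h(x)\ge cx-1-r.\tag{14}$$

*Step 1: convergence.* Force a stop at the $k$th arrival in both models. This changes the values by at most $(r/(1+r))^k$. After telescoping, the expression minimized in (14) is a Riemann sum for (2), and only a bounded range of times matters.

Induction on $k$ and $n$, followed by $k\to\infty$, shows that $F_n$ and $V_n$ converge to $v_n$ locally uniformly on $[0,\infty)$. The limits are concave and continuously differentiable, so the derivatives converge locally uniformly on $(0,\infty)$. Hence $H_n^h\to H_n$ locally uniformly there.

Since $D_n>0$ on $[0,a_n)$, for each $s<a_n$ and small $h$ we have
$$F_n=V_n=S_n<G_n^h\quad\text{on }[0,s].\tag{15}$$

*Step 2: reduction.* Fix $1\le n\le C$ and write $a=a_n$. It suffices to show that $H_n^h$ is strictly increasing on a fixed interval $[a-\delta,a+\delta]$ for small $h$. Indeed, $H_n^h$ then has a zero $a_n^h\to a$, is negative on $[a-\delta,a_n^h)$, and is nonnegative on $[a_n^h,\infty)$. By (14) and (15), $F_n=G_n^h$ exactly on $[a_n^h,\infty)$.

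So let $h\to0$ and $x\to a$ along any sequences. We show that $(H_n^h)'(x)$ has a positive limit. Let $f$ be the density of $\log L$ under $P_1$, and put $V=V_{n-1}$ and
$$\zeta_h(z)=h^{-1}\big[V'(xe^z)-V'(x_he^z)\big].$$
Then
$$(H_n^h)'(x)=c+\frac ph\big[F_{n+1}'(x_h)-(G_n^h)'(x_h)\big]-\int f\zeta_h\,dz .$$
The middle term tends to $rv_{n+1}'(a)-rG_n'(a)$, and $w_n=v_{n+1}$. By (13), it remains to prove that
$$\int f\zeta_h\,dz\to(1+a)\int f(z)e^zm_{n-1}(ae^z)\,dz=(1+a)\tilde m(a).\tag{16}$$

*Step 3: a local bound.* By (15), $F_n(0)\ge\beta F_n(e^h-1)$. Concavity then gives $F_n'\le(1-\beta)/(e^h-1)\le1+r$ on $[e^h-1,\infty)$.

Fix $s<a_{n-1}$. Differentiating $V=S_{n-1}$ and using (15) gives
$$V'(y)-V'(y_h)\le ch+pF_n'(y_h)\le Bh\quad\text{whenever }y_h<s,\qquad B=c+r(1+r).\tag{17}$$
Each interval $(y,y_h]$ has length at least $e^h-1$. So the measure $M^h=-dV'$ gives mass at most $B(y+h)$ to $(0,y]$ for small $y$. Together with Step 1 and the bound $V'(y)\le1/y$, this shows that $M^h$ converges weakly to $m_{n-1}(y)\,dy$ on $(0,\infty)$.

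*Step 4: proof of (16).* For bounded, almost everywhere continuous $\psi$,
$$\int\psi\zeta_h\,dz=\int M^h(dy)\ \frac1h\int_{\log(y/x_h)}^{\log(y/x)}\psi(z)\,dz .$$
The inner factor is uniformly bounded. It converges to $\frac{1+a}a\psi(\log(y/a))$ along every sequence of points tending to a continuity point $y$ of this limit. The limit measure is absolutely continuous, so (16) holds with $\psi$ in place of $f$. This settles the case of bounded $f$.

If $r=0$, then $a<a_{n-1}$, and we may take $s>a$ in (17). For $z<0$, the interval $(xe^z,x_he^z]$ is covered by at most $x+2$ consecutive intervals $(y,y_h]$ lying below $s$. So $\zeta_h$ is uniformly bounded on $(-\infty,0)$. So is $e^zm_{n-1}(ae^z)$, because $m_{n-1}(y)=c/(1+y)$ below $a_{n-1}$. Apply the preceding paragraph to $f\mathbf 1_{[0,\infty)}$, and approximate $f\mathbf 1_{(-\infty,0)}$ in $L^1$ by bounded continuous functions supported in $(-\infty,0)$. This gives (16). ∎
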